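\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\view}{\mathsf{View}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Instance-Optimal Privacy of Agents' Costs in Peer-to-Peer Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta and Chopra showed that one round of zero-sum masking hides the affine parts of honest agents' costs from any passive coalition that is not a vertex cut. With masks of variance $\sigma^2$, their leakage is $d/(2\sigma^2\mu)$, where $d$ is the maximum degree and $\mu$ is the algebraic connectivity of the honest graph. We determine how small the leakage can be on a given network, against a given coalition, in a given number of rounds. We define a local connectivity $\lambda_r$ and give a $(3r+1)$-round protocol with leakage at most $2(1+1/\lambda_r)/\sigma^2$. A converse shows that this protocol is instance-optimal. On every network and against every coalition of at most $t$ agents, it comes within a factor $12$ of the best $R$-round protocol while using at most $15tR$ rounds. The competing protocol may be nonlinear and may know the coalition. For coalitions of any size, $R$ rounds give leakage $O(1+1/(R^3\mu))/\sigma^2$, with no dependence on degrees, and the exponent $3$ is optimal.
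\end{abstract}
\begin{IEEEkeywords}
privacy; distributed optimization; graph connectivity
\end{IEEEkeywords}

\section{Introduction}

In peer-to-peer distributed optimization, agents minimize the sum of their costs by exchanging messages with their neighbors. These messages can reveal the costs. Gupta and Chopra~\cite{gc}, building on the function sharing of Gade and Vaidya~\cite{gv}, let each agent add a random linear mask to its cost before the optimization starts. The masks sum to zero, so the minimizer and the convexity of each cost are unaffected. Their main result~\cite[Theorem 2]{gc} bounds the leakage, measured by KL-divergence, by $1/(4\sigma_0^2\mu)$. Here $\sigma_0^2$ is the variance of the values exchanged over a link, and $\mu$ is the algebraic connectivity of the graph left by deleting the corrupted agents.

This leakage can be lowered by enlarging the masks. However, the masks are added to the gradients, and the error bounds of methods such as~\cite{no} grow with the size of the gradients. Protocols should therefore be compared at equal mask variance $\sigma^2$. In~\cite{gc} we have $\sigma^2=2d\sigma_0^2$, and the guarantee reads
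\begin{equation}\label{eq:old}
\epsilon=\frac{d}{2\sigma^2\mu}.
\end{equation}
On $n$ agents, $\sigma^2\epsilon$ can be of order $n^3$. In this paper we find the quantity that replaces $\mu/d$ when the masks are generated in the best possible way.

The closest later work is that of Gupta, Gade, Chopra and Vaidya~\cite{ggcv}. It extends the analysis to higher-degree coefficients, with the same bound~\eqref{eq:old}. Pairwise masks are also used for differentially private averaging and learning~\cite{gopa,decor}, where the required variance is again governed by the connectivity of the honest graph. Allouah et al.~\cite{decor} observe that gossip damps such masks. Rodio et al.~\cite{rodio} optimize the covariance of the noise in decentralized learning. Sabater et al.~\cite{inca} lower the variance of correlated noise by injecting it over several rounds.

At the other extreme, Imtiaz et al.~\cite{cape} let each party draw its own noise and subtract the global average, computed by secure aggregation~\cite{bon}. This does not suffer from a small $\mu$, but on a peer-to-peer network it takes at least as many rounds as the diameter. Our protocol combines a local form of this centering with the pairwise masks of~\cite{gc}. To our knowledge, no earlier work characterizes the best privacy attainable in a given number of rounds.

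Our converse is set in the LOCAL model of Linial~\cite{linial}, in which limits on sampling were studied by Feng, Sun and Yin~\cite{fsy}. It uses two classical ideas: the Bayesian Cram\'er--Rao bound~\cite{gl}, and cutting and pasting executions as in Chor and Kushilevitz~\cite{ck}. That volume growth improves averaging before the mixing time is known from Berthier et al.~\cite{bbg}. The cubic law below exploits the same effect.

\subsection{Summary of Our Contribution}

We keep the two-phase structure, the adversary and the privacy definition of~\cite{gc}, and allow the first phase several rounds. The results are stated in terms of a spectral gap $\lambda_r(\C)$, which measures how well the honest agents are connected inside balls of radius $r$.
\begin{enumerate}
\item A protocol with $3r+1$ rounds has leakage at most $2(1+1/\lambda_r(\C))/\sigma^2$ against every coalition $\C$ that is not a vertex cut (Theorem~\ref{thm:upper}).
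\item Every $R$-round protocol has leakage at least $(1+1/\lambda_r(\C))/(6\sigma^2)$ whenever $|\C|\le t$, with $r=t(4R+1)-1$ (Theorem~\ref{thm:lower}). Hence one protocol is simultaneously near-optimal for all such coalitions, on every graph (Corollary~\ref{cor:opt}).
\item On every graph, $1/\lambda_r(\C)=O(1+1/(r^3\mu))$ (Theorem~\ref{thm:cubic}). Thus $R$ rounds divide~\eqref{eq:old} by a factor of order $dR^3$, until the unavoidable level $1/\sigma^2$ is reached. In the worst case over networks, $\Theta(n^{2/3})$ rounds are necessary and sufficient to reach that level.
\end{enumerate}

\section{Notation and Preliminaries}

The network is a simple, connected, undirected graph $\G$ on $\V=\{1,\dots,n\}$. Its incidence matrix is $\nabla$: the column of an edge $\{i,j\}$ with $i<j$ has $+1$ in row $i$ and $-1$ in row $j$. We write $B(j,r)$ for the set of agents within $r$ hops of $j$, including $j$. For a set $S$, $B(S,r)$ is the union of these balls over $j\in S$. For a vector $a$ we put $a(S)=\sum_{i\in S}a_i$, and $\dagger$ denotes the pseudoinverse.

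The corrupted agents form a set $\C$, possibly empty. The honest agents form $\Hc=\V\setminus\C$, and we assume $|\Hc|\ge2$. They induce the honest graph $\G_\Hc$, with Laplacian $L_\Hc$ and second smallest Laplacian eigenvalue $\mu_\Hc$. The set $\C$ is a \emph{vertex cut} if $\G_\Hc$ is disconnected. Vectors indexed by $\Hc$ are extended by zero to $\C$.

Fix an integer $r\ge1$ and $f\in\R^\Hc$. For $j\in\V$ and an honest $i\in B(j,r)$, consider the subgraph induced by $B(j,r)\setminus\C$. Let $\bar f_{ij}$ be the average of $f$ over the component of this subgraph that contains $i$.

\begin{definition}[Local connectivity]
Define the matrix $\Lambda_r$ on $\R^\Hc$ by $(\Lambda_rf)_i=\sum_{j\in B(i,r)}(f_i-\bar f_{ij})$. Its second smallest eigenvalue is denoted by $\lambda_r(\C)$.
\end{definition}

Each ball contributes an orthogonal projection to $\Lambda_r$. So $\Lambda_r$ is symmetric and
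\begin{equation}\label{eq:form}
f^T\Lambda_rf=\sum_{j\in\V}\ \sum_{i\in B(j,r)\cap\Hc}(f_i-\bar f_{ij})^2 .
\end{equation}
The form vanishes exactly when $f$ is constant on each component of $\G_\Hc$. Hence $\lambda_r(\C)>0$ if and only if $\C$ is not a vertex cut. Note that the balls are those of $\G$, and that their centers may be corrupted.

We use three standard facts about the KL-divergence $D$: the chain rule, the data-processing inequality, and the variational bound $D(P\|Q)\ge\EE_Pg-\log\EE_Qe^g$ for bounded $g$.

\subsection{Problem Formulation}

Agent $i$ has a cost $h_i(x)=h_i^{(na)}(x)+\alpha_i^Tx$ on $\R^m$. The non-affine parts $h_i^{(na)}$ are fixed and may be known to the adversary. The coefficients $\alpha=(\alpha_i)_{i\in\V}$ are private. Links are private and authenticated, and corrupted agents follow the protocol.

\begin{definition}[Masking protocol]
In an \emph{$R$-round masking protocol}, $R\ge1$, the agents have independent random seeds. In each of $R$ synchronous rounds, an agent sends each neighbor a function of its coefficient, its seed and the messages it has received. Agent $i$ then outputs a mask $a_i\in\R^m$, and $\sum_ia_i=0$ in every execution. The protocol has \emph{power $\sigma^2$} if, for all $\alpha$, every coordinate of every $a_i$ has second moment at most $\sigma^2$.
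\end{definition}

Seeds and messages take values in standard Borel spaces, and all maps are Borel. Otherwise they are unrestricted, and they may depend on $\G$.

In the second phase the agents apply any distributed optimization algorithm to the effective costs $h_i(x)+a_i^Tx$. As in~\cite{gc}, we assume that this phase discloses all effective coefficients $\widetilde\alpha_i=\alpha_i+a_i$. The adversary's view $\view_\C(\alpha)$ consists of $\widetilde\alpha$ together with the \emph{transcript} $T$. The transcript lists the coefficients, seeds and received messages of the corrupted agents in the first phase.

\begin{definition}[Gupta and Chopra~\cite{gc}]
A protocol is \emph{$(\C,\epsilon)$-affine private} if
\[
D\big(\view_\C(\alpha)\,\|\,\view_\C(\alpha')\big)\le\epsilon\sum_i\norm{\alpha_i-\alpha_i'}^2
\]
whenever $\alpha$ and $\alpha'$ agree on $\C$ and have the same sum over $\Hc$.
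\end{definition}

We call $\epsilon$ the leakage.

\section{Private Distributed Optimization}

The idea is to run the protocol of~\cite{gc} between all pairs of agents at distance at most $r$, and then to shrink the resulting masks. Fix $r\ge1$, and write $B_j=B(j,r)$ and $v_j=|B_j|\ge2$. Set
\[
s_1^2=\sigma^2/4,\qquad s_2^2=5\sigma^2/16,\qquad s_3^2=n^2s_2^2 .
\]
The following steps are run independently for each of the $m$ coordinates. All random draws are independent.

\begin{enumerate}
\item (One round.) For each $j$ and each edge $e$ with both ends in $B_j$, one end draws a pad $b_{ej}\sim N(0,s_3^2)$ and sends it to the other end. Each agent $i$ also draws $z_i\sim N(0,s_1^2)$, and $\xi_{ij}\sim N(0,s_2^2)$ for every $j\in B_i$.
\item ($r$ rounds.) Each $i\in B_j$ relays to $j$ the value
\[
u_{ij}=\xi_{ij}+\textstyle\sum_{e\subseteq B_j}\nabla_{i,e}\,b_{ej}.
\]
Agent $j$ computes
\[
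y_j=\textstyle\sum_{l\in B_j}\xi_{jl}-\sum_{i\in B_j}u_{ij}-z_j .
\]
\item ($r$ rounds.) Each $j$ sends $y_j$ and $v_j$ to all of $B_j$. Agent $i$ computes
\[
M_i=\sum_{j\in B_i}\frac1{v_j},\qquad Y_i=\frac1{1+M_i}\sum_{j\in B_i}\frac{y_j}{v_j}.
\]
\item ($r$ rounds.) Each $i$ sends $Y_i$ to all of $B_i$. Agent $k$ outputs
\[
a_k=z_k+Y_k+\frac1{v_k}\sum_{i\in B_k}Y_i .
\]
\end{enumerate}

The protocol takes $3r+1$ rounds and does not depend on $\C$. An agent needs only its $r$-neighborhood, which it can discover in $r$ further rounds, and the value $n$, for which any upper bound will do.

The pads cancel in each ball, so $y=w-z$ with
\[
w_j=\textstyle\sum_{l\in B_j}(\xi_{jl}-\xi_{lj}),\qquad \sum_jw_j=0 .
\]
Moreover,
\[
\sum_k(a_k-z_k)=\sum_i(1+M_i)Y_i=\sum_jy_j=-\sum_jz_j .
\]
Thus the masks sum to zero, and the optimization problem is unchanged.

\subsection{Privacy Analysis}

The variance of $w_j$ is of order $v_js_2^2$. We first show that Steps 3 and 4 remove the factor $v_j$, however irregular the graph is.

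\begin{lemma}\label{lem:power}
The protocol has power $\sigma^2$.
\end{lemma}
\begin{IEEEproof}
Let $W_{ij}=1/v_j$ if $j\in B_i$, and $W_{ij}=0$ otherwise. Let $c_{ki}=\mathbf 1[k=i]+W_{ik}$, so that $\sum_ic_{ki}=2$. Steps 3 and 4 give $a=z+Py=(I-P)z+Pw$, where
\[
P_{kj}=\sum_i\frac{c_{ki}}{1+M_i}W_{ij}\ge0 .
\]
We have $\sum_jv_jW_{ij}^2=M_i$. The triangle inequality for the norm $(\sum_jv_jp_j^2)^{1/2}$ therefore yields
\begin{equation}\label{eq:row}
\Big(\sum_jv_jP_{kj}^2\Big)^{1/2}\le\sum_ic_{ki}\frac{\sqrt{M_i}}{1+M_i}\le1 .
\end{equation}
The coefficient of $\xi_{jl}$ in $(Pw)_k$ is $P_{kj}-P_{kl}$, whose square is at most $P_{kj}^2+P_{kl}^2$. Since $l\in B_j$ if and only if $j\in B_l$,
\[
\Var(Pw)_k\le2s_2^2\sum_jv_jP_{kj}^2\le2s_2^2 .
\]
By \eqref{eq:row} and $v_j\ge2$, row $k$ of $I-P$ has squared norm at most $1+\sum_jP_{kj}^2\le3/2$. As $z$ and $w$ are independent and centered, $\EE a_k^2\le\frac32s_1^2+2s_2^2=\sigma^2$.
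\end{IEEEproof}

\begin{theorem}\label{thm:upper}
For every $\C$ that is not a vertex cut of $\G$, the protocol is $(\C,\epsilon)$-affine private with
\[
\epsilon=\frac2{\sigma^2}\Big(1+\frac1{\lambda_r(\C)}\Big).
\]
\end{theorem}
\begin{IEEEproof}
Divergences add over independent coordinates, so let $m=1$. The view is a function of the tuple $\Phi(\alpha,z,\xi,b)$ that lists:
\begin{itemize}
\item $\alpha_i$, $z_i$ and all $\xi_{ij}$ for $i\in\C$;
\item the pads on edges that touch $\C$;
\item all $u_{ij}$, all $y_j$, and the vector $\alpha+z$.
\end{itemize}
Indeed, every relayed message is determined by $u$, $y$ and $\G$, and $\widetilde\alpha=(\alpha+z)+Py$.

Let $\delta=\alpha'-\alpha$, which vanishes on $\C$ and sums to zero. Put $f=\Lambda_r^\dagger\delta$. Define $\eta_{ij}=f_i-\bar f_{ij}$ for honest $i\in B_j$, and $\eta_{ij}=0$ for corrupted $i$. Then
\begin{equation}\label{eq:eta}
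\sum_{j\in B_i}\eta_{ij}=\delta_i,\qquad\norm\eta^2=\delta^T\Lambda_r^\dagger\delta .
\end{equation}

Fix $j$ and a component $K$ of $B_j\setminus\C$. The numbers $\eta_{ij}$, $i\in K$, sum to zero. So there is a flow $(\phi_{ej})_e$ on a spanning tree of $K$ with $\sum_e\nabla_{i,e}\phi_{ej}=-\eta_{ij}$ for all $i\in K$. The tree has fewer than $n$ edges, and each carries at most
\[
\tfrac12\sum_{i\in K}|\eta_{ij}|\le\tfrac12\Big(n\sum_{i\in K}\eta_{ij}^2\Big)^{1/2}.
\]
Set $\phi_{ej}=0$ on all other edges. Summing over $j$ and $K$ gives $\norm\phi^2\le n^2\norm\eta^2/4$.

We claim that
\[
\Phi(\alpha',z,\xi,b)=\Phi(\alpha,z+\delta,\xi+\eta,b+\phi).
\]
The shift does not touch the first two items of the list. It leaves each $u_{ij}$ unchanged by the choice of $\phi$. It changes $y_j$ by $\sum_l\eta_{jl}-\delta_j$, which is zero by \eqref{eq:eta}. Finally, $\alpha+(z+\delta)=\alpha'+z$.

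The two views are thus images, under one map, of two Gaussian vectors that differ only in their means. Their divergence is at most
\[
\frac{\norm\delta^2}{2s_1^2}+\frac{\norm\eta^2}{2s_2^2}+\frac{\norm\phi^2}{2s_3^2}
\le\frac2{\sigma^2}\big(\norm\delta^2+\delta^T\Lambda_r^\dagger\delta\big).
\]
Since $\delta^T\Lambda_r^\dagger\delta\le\norm\delta^2/\lambda_r(\C)$, the theorem follows.
\end{IEEEproof}

\subsection{Optimality}

Now fix an arbitrary $R$-round masking protocol of power $\sigma^2$ that is $(\C,\epsilon)$-affine private. It may have been designed for this particular $\C$. We set all coordinates of the coefficients but the first to zero, and treat $\alpha_i$ and $a_i$ as scalars.

Draw the $\alpha_i$ independently from $N(0,\tau^2)$, and let $\omega_i$ consist of $\alpha_i$ and the seed of agent $i$. The $\omega_i$ are independent, and $\EE a_i^2\le\sigma^2$. The mask $a_i$ depends only on the $\omega_j$ with $j\in B(i,R)$. A message sent by $i$ depends only on those with $j\in B(i,R-1)$.

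The first lemma says that privacy forces the masks to be unpredictable from the transcript.

\begin{lemma}\label{lem:cr}
Let $f\in\R^\Hc$ be a unit vector with sum zero, and let $g(T)$ be square integrable. Then
\[
\Var\big(f^Ta-g(T)\big)\ge\frac1{2\epsilon+\tau^{-2}} .
\]
\end{lemma}
\begin{IEEEproof}
Let $X=f^Ta-g(T)$. For $\kappa\in\R$, draw $\beta\sim N(-\kappa f,\tau^2I)$ and run the protocol on $\beta+\kappa f$. Let $Q_\kappa$ be the joint law of $\beta$ and the view. The chain rule and privacy give
\[
D(Q_\kappa\|Q_0)\le A\kappa^2,\qquad A=\epsilon+1/(2\tau^2).
\]
Under $Q_\kappa$ the input to the protocol has law $N(0,\tau^2I)$. So the statistic $f^T(\widetilde\alpha-\beta)-g(T)$ has the law of $X+\kappa$, and $D(X+\kappa\|X)\le A\kappa^2$.

Let $\psi(x)=\rho\tanh(x/\rho)$ and $c>0$. Apply the variational bound to $c\kappa\psi$, divide by $\kappa^2$ and let $\kappa\to0$. This gives
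\[
A\ge c\,\EE\psi'(X)-\tfrac12c^2\Var\psi(X).
\]
Since $\psi$ is $1$-Lipschitz, $\Var\psi(X)\le\Var X$. Letting $\rho\to\infty$, we obtain $A\ge c-\frac12c^2\Var X$ for every $c>0$. Hence $\Var X\ge1/(2A)$.
\end{IEEEproof}

The next lemma identifies what the adversary can predict. Let $S=B(\C,R)$, and note that $T$ is a function of $\omega_S=(\omega_i)_{i\in S}$. Call the components of the subgraph induced by $B(\C,2R)$ the \emph{zones}.

\begin{lemma}\label{lem:paste}
Let $Z$ be a zone and let $K$ be a component of $Z\setminus\C$. Then $\EE[a(K)\mid\omega_S]$ is almost surely a function of $T$.
\end{lemma}
\begin{IEEEproof}
Let $\omega$ and $\omega'$ agree outside $S$ and produce the same transcript. Denote their masks by $a$ and $a'$.

We first check that the two executions send the same messages over every edge leaving $K$. If the edge goes to $\C$, its messages in both directions are determined by the transcript. Otherwise it goes to an agent outside $B(\C,2R)$. Both its ends are then at distance at least $2R$ from $\C$, and hence at least $R$ from $S$. So its messages do not depend on $\omega_S$.

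Now run the protocol with $\omega'$ on $K$ and with $\omega$ elsewhere. By induction on the rounds, the agents in $K$ behave as under $\omega'$, and the others behave as under $\omega$. The masks of this execution sum to zero, so $a'(K)=-a(\V\setminus K)=a(K)$.

Thus, for each value of $\omega$ outside $S$, the sum $a(K)$ is constant on the fibers of the map $\omega_S\mapsto T$. Integrate over the values outside $S$, using the value $0$ where the integral does not exist. The result is a version of $\EE[a(K)\mid\omega_S]$ that is constant on these fibers. For standard Borel spaces, a Borel function that is constant on the fibers of a Borel map is a Borel function of that map~\cite{black}.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Let $r\ge2R$, and suppose that any two agents in the same zone are within distance $r$ in $\G$. Then every $(\C,\epsilon)$-affine private $R$-round masking protocol of power $\sigma^2$ satisfies
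\[
\epsilon\ge\frac1{2\sigma^2}\max\Big\{1-\frac1{|\Hc|},\ \frac1{\lambda_r(\C)}\Big\}.
\]
If $|\C|\le t$ and $t\ge1$, the hypothesis holds for $r=t(4R+1)-1$.
\end{theorem}
\begin{IEEEproof}
Sum Lemma~\ref{lem:cr}, with $g=0$, over an orthonormal basis of the zero-sum vectors in $\R^\Hc$. This gives $|\Hc|\sigma^2\ge(|\Hc|-1)/(2\epsilon+\tau^{-2})$. Letting $\tau\to\infty$ proves the first bound.

For the second bound we split $a-\EE a$ into uncorrelated local pieces. Reveal $\omega_S$ first, and then the remaining $\omega_k$ one at a time.

The first martingale increment, $\EE[a\mid\omega_S]-\EE a$, vanishes outside $B(\C,2R)$. If $i$ lies in a zone $Z$, then $B(i,R)\cap S\subseteq Z$, because a path of length at most $R$ starting in $S$ stays in $B(\C,2R)$. So the restriction of this increment to $Z$ depends only on $\omega_{S\cap Z}$, and the restrictions to different zones are independent. We take each restriction as a piece, with region $Z$.

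The increment that reveals $\omega_k$, for $k\notin S$, sums to zero and vanishes outside $B(k,R)$. We take it as a piece with region $B(k,R)$. This region is connected and contains no corrupted agent.

We have obtained $a-\EE a=\sum_p\Delta_p$, where the $\Delta_p$ are centered and mutually uncorrelated. In particular,
\begin{equation}\label{eq:budget}
\textstyle\sum_p\EE\,\Delta_p(i)^2\le\sigma^2\quad\text{for every }i.
\end{equation}
Each $\Delta_p$ is supported on a region $X_p$ whose agents are pairwise within distance $r$. For each component $K$ of $X_p\setminus\C$, the sum $\Delta_p(K)$ is a function of $T$. For a zone this is Lemma~\ref{lem:paste}, and for a ball the sum is zero.

Let $f$ be a unit zero-sum eigenvector of $\Lambda_r$ with eigenvalue $\lambda_r(\C)$, and define
\[
U_p=\frac1{|X_p|}\sum_{j\in X_p}\ \sum_{i\in X_p\cap\Hc}(f_i-\bar f_{ij})\,\Delta_p(i).
\]
For $j\in X_p$ we have $X_p\subseteq B(j,r)$. So $\bar f_{ij}$ is constant as $i$ ranges over a component $K$ of $X_p\setminus\C$. Hence $f^T\Delta_p-U_p$ is a fixed linear combination of the sums $\Delta_p(K)$. It follows that $\sum_pU_p=f^Ta-g(T)$ for some square integrable $g(T)$.

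The sum defining $U_p$ has at most $|X_p|^2$ terms. By the Cauchy--Schwarz inequality,
\[
U_p^2\le\sum_{j\in X_p}\ \sum_{i\in X_p\cap\Hc}(f_i-\bar f_{ij})^2\Delta_p(i)^2 .
\]
The $U_p$ are centered and uncorrelated, so \eqref{eq:budget} and \eqref{eq:form} give
\[
\Var\big(f^Ta-g(T)\big)=\sum_p\EE U_p^2\le\sigma^2f^T\Lambda_rf=\sigma^2\lambda_r(\C).
\]
Lemma~\ref{lem:cr}, with $\tau\to\infty$, now gives $2\epsilon\sigma^2\lambda_r(\C)\ge1$.

Finally, let $|\C|\le t$. A zone is a union of at most $t$ balls of radius $2R$. A shortest path within the zone has at most $4R+1$ vertices in each ball. Its length is therefore at most $t(4R+1)-1$.
\end{IEEEproof}

In particular, no masking protocol of finite power has finite leakage against a vertex cut. Combining the two theorems gives our main conclusion.

\begin{corollary}[Instance optimality]\label{cor:opt}
Let $R,t\ge1$, and run our protocol with $r=t(4R+1)-1$. It takes at most $15tR$ rounds and has power $\sigma^2$. For every $\G$ and every $\C$ with $|\C|\le t$, the following holds. If some $R$-round masking protocol of power $\sigma^2$ is $(\C,\epsilon)$-affine private, then ours is $(\C,12\epsilon)$-affine private.
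\end{corollary}
\begin{IEEEproof}
We have $3r+1=12tR+3t-2\le15tR$. Theorem~\ref{thm:lower} shows that $\lambda_r(\C)>0$, that $2/\sigma^2\le8\epsilon$, and that $2/(\sigma^2\lambda_r(\C))\le4\epsilon$. Apply Theorem~\ref{thm:upper}.
\end{IEEEproof}

The factor $t$ enters only through the size of the zones. For example, if the corrupted agents are pairwise more than $4R+1$ hops apart, then $r=4R$ suffices, however many of them there are.

\subsection{Dependence on the Algebraic Connectivity}

To compare Theorem~\ref{thm:upper} with~\eqref{eq:old}, we bound $\lambda_r(\C)$ in terms of $\mu_\Hc$. In this subsection $\G_\Hc$ is connected, and all distances, balls $B^\Hc$ and degrees $d_x$ are taken in $\G_\Hc$. Fix an integer $q\ge1$. Let $\nu_x=|B^\Hc(x,2q+1)|\ge2$, and give each edge $\{x,y\}$ of $\G_\Hc$ the length
\[
\ell_{xy}=\sqrt{\min(\nu_x,\nu_y)/\max(d_x,d_y)} .
\]

\begin{lemma}\label{lem:length}
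Every path from $x$ to a vertex at least $q$ hops from $x$ has length at least $\theta=q^{3/2}/2$.
\end{lemma}
\begin{IEEEproof}
Let $n_l$ be the number of vertices exactly $l$ hops from $x$, with $n_{-1}=0$. Put $n'_l=n_{l-1}+n_l+n_{l+1}+n_{l+2}$ and $\nu=|B^\Hc(x,q+1)|$. Then $\sum_{l=0}^{q-1}n'_l\le4\nu$.

For each $0\le l<q$, the path has an edge between levels $l$ and $l+1$. Each end $y$ of this edge has $d_y\le n'_l$. It also has $\nu_y\ge\nu$, since $B^\Hc(y,2q+1)\supseteq B^\Hc(x,q+1)$. By convexity, the length of the path is at least
\[
\sum_{l=0}^{q-1}\sqrt{\nu/n'_l}\ge q\sqrt{q/4}=\theta .
\]
\end{IEEEproof}

\begin{theorem}\label{thm:cubic}
If $\C$ is not a vertex cut and $r\ge4q$, then
\[
\frac1{\lambda_r(\C)}\le1+\frac{16}{q^3\mu_\Hc}.
\]
\end{theorem}
\begin{IEEEproof}
Let $f\in\R^\Hc$ sum to zero, and put $E=f^T\Lambda_rf$. We construct a vector $g$ that is close to $f$ and has small $g^TL_\Hc g$.

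\emph{Local averages.} For $j\in\Hc$ let $F_j=\bar f_{jj}$. If $x\in B^\Hc(j,4q)$, then $x$ and $j$ lie in the same component of $B(j,r)\setminus\C$, so $\bar f_{xj}=F_j$. By \eqref{eq:form}, the numbers
\[
E_x=\sum_{j\in B^\Hc(x,4q)}(f_x-F_j)^2
\]
satisfy $\sum_xE_x\le E$. Let $\widehat F_k$ be the average of $F$ over $B^\Hc(k,2q+1)$. If $k$ is within $2q-1$ hops of $x$, this ball lies in $B^\Hc(x,4q)$. Jensen's inequality then gives
\begin{equation}\label{eq:avg}
\nu_k(\widehat F_k-f_x)^2\le E_x .
\end{equation}

\emph{Cutoffs.} For $k\in\Hc$ define
\begin{align*}
A_k&=\{y\in B^\Hc(k,2q-2):\nu_y\le\nu_k\},\\
\chi_k(x)&=\min\{1,\ \operatorname{dist}_\ell(x,\Hc\setminus A_k)/\theta\},
\end{align*}
where the distance to the empty set is infinite. Then $\chi_k$ vanishes outside $A_k$, and it changes by at most $\ell_{xy}/\theta$ along an edge $\{x,y\}$.

For every $x$, some $k$ has $\chi_k(x)=1$. To see this, let $k$ maximize $\nu_k$ over $B^\Hc(x,q-1)$. Then $A_k$ contains this ball, and Lemma~\ref{lem:length} applies.

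\emph{Interpolation.} Choose $\zeta_0<\min_k\widehat F_k$ and set
\[
g_x=\zeta_0+\int_{\zeta_0}^\infty\max\{\chi_k(x):\widehat F_k>\zeta\}\,d\zeta ,
\]
with $\max\emptyset=0$. Fix an edge $\{x,y\}$, and call $k$ active if $\chi_k(x)>0$ or $\chi_k(y)>0$. An active $k$ is within $2q-1$ hops of $x$ and has $\nu_k\ge\min(\nu_x,\nu_y)$. By \eqref{eq:avg}, all active values $\widehat F_k$ lie within
\[
\gamma=\sqrt{E_x/\min(\nu_x,\nu_y)}
\]
of $f_x$. For $\zeta$ below all active values, the integrands for $x$ and $y$ both equal $1$. For $\zeta$ above all of them, both equal $0$. In between they differ by at most $\ell_{xy}/\theta$. Hence
\[
|g_x-f_x|\le\gamma\le\sqrt{\frac{E_x}2},\qquad
|g_x-g_y|\le\frac{2\gamma\ell_{xy}}\theta\le\frac2\theta\sqrt{\frac{E_x}{d_x}} .
\]
Squaring and summing, and noting that each edge is counted from both ends, we obtain
\[
\norm{f-g}^2\le E/2,\qquad g^TL_\Hc g\le2E/\theta^2=8E/q^3 .
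\]

Let $\bar g$ be the constant vector with the same mean as $g$. Since $f$ sums to zero,
\[
\norm f^2\le\norm{f-\bar g}^2\le2\norm{f-g}^2+2\norm{g-\bar g}^2\le E+\frac{16E}{q^3\mu_\Hc}.
\]
\end{IEEEproof}

\begin{corollary}[Cubic law]\label{cor:cubic}
With $r=4q$, our protocol takes $12q+1$ rounds. For every $\C$ that is not a vertex cut, it is $(\C,\epsilon)$-affine private with
\[
\epsilon=\frac4{\sigma^2}\Big(1+\frac8{q^3\mu_\Hc}\Big).
\]
In particular, $q=\lceil n^{2/3}\rceil$ gives $\epsilon\le12/\sigma^2$. If $\G$ is $(t+1)$-connected, these bounds hold for all $\C$ with $|\C|\le t$.
\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:cubic}. For the second statement, use Fiedler's bound $\mu_\Hc\ge4\sin^2(\pi/(2|\Hc|))\ge4/n^2$ for connected graphs~\cite{fiedler}.
\end{IEEEproof}

\section{Illustration}

\emph{Rings of any degree.} Arrange $p\ge4$ layers of $k$ agents in a cycle, and join consecutive layers completely. This graph is $2k$-regular, with algebraic connectivity $\mu=4k\sin^2(\pi/p)$. Take $\C=\emptyset$, and let $f=\cos(2\pi l/p)$ on layer $l$. Replacing $\bar f_{ij}$ by $f_j$ in \eqref{eq:form} can only increase the sum, so
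\[
\lambda_r(\emptyset)\le\sum_{|l|\le r}4k\sin^2\frac{\pi l}p\le\mu\sum_{|l|\le r}l^2\le2r^3\mu .
\]
By Theorem~\ref{thm:lower} with $r=2R$, every $R$-round protocol has
\[
\epsilon\ge\frac1{32\sigma^2R^3\mu}.
\]
Corollary~\ref{cor:cubic} is therefore tight up to a constant factor, for every even degree. For the ordinary ring, $\mu\le4\pi^2/n^2$, so leakage $O(1/\sigma^2)$ requires $\Omega(n^{2/3})$ rounds.

For a numerical instance, take the ring with $n=1000$ and $\C=\emptyset$. Bound~\eqref{eq:old} gives $\sigma^2\epsilon\approx25{,}330$. With $r=30$, every ball has $61$ agents and $\Lambda_r=61(I-W^2)$, where $W$ averages over balls. Diagonalizing this circulant matrix gives $\lambda_r\approx0.743$. Our protocol thus has $\sigma^2\epsilon<4.7$ after $91$ rounds, although the diameter is $500$.

\emph{A corrupted hub.} Let $\G$ be a wheel, consisting of a ring of $n-1$ honest agents and one corrupted agent adjacent to all of them. Bound~\eqref{eq:old} gives $\sigma^2\epsilon\ge(n-1)^3/(8\pi^2)$. The ball of radius $1$ around the hub contains the whole honest ring as one component, so $\lambda_1(\C)\ge1$. Four rounds therefore give $\sigma^2\epsilon\le4$. The honest graph alone does not determine the optimal leakage, since corrupted agents can serve as useful relays.

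\section{Concluding Remarks}

We have shown that the privacy attainable by masking is governed on every network by $(1+1/\lambda_r(\C))/\sigma^2$. One linear Gaussian protocol attains this value up to a constant factor, without knowing the coalition. Nonlinear messages, masks that depend on the costs, and knowledge of the coalition gain at most a factor $12$ in leakage and a factor $15t$ in rounds.

The improvement over~\cite{gc} is paid for with additional rounds and with pads of larger variance, which cancel before the masks are formed. As in~\cite{gc}, only the affine parts of the costs are protected. Theorem~\ref{thm:upper} and the cubic law hold for coalitions of any size, but we do not know whether the factor $t$ in Corollary~\ref{cor:opt} is the best possible.

\begin{thebibliography}{99}
\bibitem{gc} N.~Gupta and N.~Chopra, ``Privacy of agents' costs in peer-to-peer distributed optimization,'' arXiv:1905.00733, 2019.
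\bibitem{gv} S.~Gade and N.~H. Vaidya, ``Private learning on networks,'' arXiv:1612.05236, 2016.
\bibitem{no} A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~1, 2009.
\bibitem{ggcv} N.~Gupta, S.~Gade, N.~Chopra, and N.~H. Vaidya, ``Preserving statistical privacy in distributed optimization,'' \emph{IEEE Control Syst. Lett.}, 2021, arXiv:2004.01312.
\bibitem{gopa} C.~Sabater, A.~Bellet, and J.~Ramon, ``An accurate, scalable and verifiable protocol for federated differentially private averaging,'' \emph{Machine Learning}, vol.~111, 2022.
\bibitem{decor} Y.~Allouah, A.~Koloskova, A.~El~Firdoussi, M.~Jaggi, and R.~Guerraoui, ``The privacy power of correlated noise in decentralized learning,'' in \emph{Proc. ICML}, 2024, arXiv:2405.01031.
\bibitem{rodio} A.~Rodio, Z.~Chen, and E.~G. Larsson, ``Optimizing privacy-utility trade-off in decentralized learning with generalized correlated noise,'' arXiv:2501.14644, 2025.
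\bibitem{inca} C.~Sabater, S.~Ben~Mokhtar, and J.~Ramon, ``Dropout-robust mechanisms for differentially private and fully decentralized mean estimation,'' \emph{Proc. Privacy Enhancing Technologies}, no.~2, pp.~472--498, 2026.
\bibitem{cape} H.~Imtiaz, J.~Mohammadi, and A.~D. Sarwate, ``Distributed differentially private computation of functions with correlated noise,'' arXiv:1904.10059, 2019.
\bibitem{bon} K.~Bonawitz et al., ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017.
\bibitem{linial} N.~Linial, ``Locality in distributed graph algorithms,'' \emph{SIAM J. Comput.}, vol.~21, no.~1, 1992.
\bibitem{fsy} W.~Feng, Y.~Sun, and Y.~Yin, ``What can be sampled locally?'' arXiv:1702.00142, 2017.
\bibitem{gl} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
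\bibitem{ck} B.~Chor and E.~Kushilevitz, ``A zero-one law for Boolean privacy,'' \emph{SIAM J. Discrete Math.}, vol.~4, no.~1, 1991.
\bibitem{bbg} R.~Berthier, F.~Bach, and P.~Gaillard, ``Accelerated gossip in networks of given dimension using Jacobi polynomial iterations,'' arXiv:1805.08531, 2018.
\bibitem{black} D.~Blackwell, ``On a class of probability spaces,'' in \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~2, 1956.
\bibitem{fiedler} M.~Fiedler, ``Algebraic connectivity of graphs,'' \emph{Czechoslovak Math. J.}, vol.~23, 1973.
\end{thebibliography}

\end{document}
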